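\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\Poi}{\mathrm{Poi}}

\begin{document}

\title{Protocol Coding through Reordering with Many Users: Asymptotic Capacity and Protocol Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station can send a secondary message by choosing the order in which it serves the packets of its primary users. Popovski and Utkovski studied the capacity of this form of protocol coding for two users and reordering within a frame. We consider $K$ users, i.i.d.\ arrivals with traffic shares $P$, a memoryless channel $W$ acting on the addresses, and arbitrary causal reordering in a buffer of $B$ packets. We prove that, as $K\to\infty$, the capacity is $I(P,W)-(1+o(1))\Gamma$, where $\Gamma$ is the value of an explicit convex program that does not involve $W$. The same $\Gamma$ is asymptotically the least address overhead attainable with this buffer. The conditions are that $B/K$ stays away from zero, that the largest share is $o(1/\log B)$, and that $dB/K\to\infty$, where $d$ is the minimum Bhattacharyya distance between addresses. The last condition is necessary up to a logarithmic factor for erasure channels with equal shares. For equal shares $\Gamma=j(B/K)$, where $j$ is a universal function that decays as $3.787\ldots/b^2$. We also prove that $j$ is the exact minimum of the address and start-time information per message in Gallager's 1976 model of Poisson sources with a mean delay constraint, for causal protocols with shared randomness and in the limit of many sources.
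\end{abstract}

\section{Introduction}

\subsection{Motivation and Initial Observations}

A base station (BS) that holds packets for several users is often free to decide whom to serve next. Popovski and Utkovski~\cite{PartI} proposed to use this freedom for \emph{protocol coding}: the sequence of addresses carries a message to a secondary device that listens only to the headers. No additional transmission is needed. The difficulty is that the BS does not choose which packets it has.

Take a large number of equally active users, and let the BS hold on average $b$ packets for each of them. If every address were always available, the secondary link would be an ordinary channel. However, a codeword may ask for Alice when no packet for Alice is waiting. One remedy is to collect a frame of packets and permute it. The composition of the frame is random and carries no message. With errorless headers this costs about $(\log b)/(2b)$ per packet for large $b$. Another remedy is to prepare several codewords for each message and to pick one that favors the long queues. The receiver must then identify the choice, which also uses part of the rate. We want to know the smallest loss over all schedulers with a given mean delay.

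The same buffer could serve the opposite purpose. The BS could make the order of service predictable, so that the addresses can be compressed. What cannot be compressed away is the \emph{protocol information} of Gallager~\cite{Gallager}. With errorless headers, the secondary rate and this overhead must both fit into the entropy of the addresses. It is not evident that they can fill it. With noisy headers even the inequality is in doubt, since noise can hide the changes that the arrivals force on the schedule.

\subsection{Related Work and Contributions}

The frame model and its capacity-achieving strategies for two addresses are the subject of~\cite{PartI}, and codes for it are designed in~\cite{PartII}. The extension to $K$ addresses is left open in~\cite{PartI}. The earlier paper~\cite{PU10} observes that header compression competes with protocol coding, and suggests that the secondary capacity measures the margin left in the primary protocol. Signaling by the order of removal from a store also appears in the permuting relay channel~\cite{AK,Kobayashi}, where the output is errorless and a helper supplies the store. In the grabbag channel~\cite{ChenSakai} the sender controls the supply and the removal is random. For $K=2$ our model resembles a binary energy harvesting channel with a finite battery~\cite{EH}.

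Gallager~\cite{Gallager} considered Poisson sources of rate $\alpha$ and a mean delay $\tau$. He proved that the addresses and start times cost at least $-\log(1-e^{-\alpha\tau})$ per message, and he gave strategies for many sources. The subject was pursued in~\cite{Rohrs,Humblet} and is surveyed in~\cite{EphHajek}. We are not aware of an earlier determination of the exact minimum.

Our results are expressed through the function
\begin{equation}\label{eq:j}
j(b)=\min\Big\{\sum_{z\ge0}\theta(z)\log\frac{\theta(z)}{\theta(z+1)}\;:\;\sum_{z\ge 0} z\,\theta(z)\le b\Big\},\qquad b>0,
\end{equation}
where $\theta$ ranges over the distributions on $\{0,1,2,\ldots\}$. For traffic shares $P=(p_1,\ldots,p_K)$ and a buffer of size $B$, put
\begin{equation}\label{eq:Gamma}
\Gamma(P,B)=\min\Big\{\sum_{k=1}^K p_k\, j(b_k)\;:\; b_k>0,\ \sum_{k=1}^K b_k\le B\Big\}.
\end{equation}
Theorem~\ref{th:main} shows that the capacity loss and the minimal address overhead are both $(1+o(1))\Gamma(P,B)$. It assumes that $K\to\infty$, that $B/K$ stays away from zero, that $\max_kp_k=o(1/\log B)$, and that $dB/K\to\infty$, where $d$ is the minimum Bhattacharyya distance of the channel. In this range the loss is asymptotically the same for all channels, with or without feedback. Two cases are explicit.
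\begin{itemize}
\item For equal shares, $B/K\to b\in(0,\infty)$ and $d\to\infty$, the capacity is $I(P,W)-j(b)+o(1)$.
\item For $B/K\to\infty$ and $d$ bounded away from zero, the loss is asymptotically $\kappa(\sum_kp_k^{1/3})^3/B^2$. The constant $\kappa=3.787\ldots$ is determined by the first zero of the Airy function.
\end{itemize}
Theorem~\ref{th:gallager} shows that $j(\alpha\tau)$ is the many-source limit of the protocol information in Gallager's model, for causal protocols with shared randomness. Theorem~\ref{th:frames} gives the asymptotic capacity of the frame model of~\cite{PartI} for equal shares, $d\to\infty$ and a frame length proportional to $K$.

Several ingredients are borrowed. The entropy increment in Lemma~\ref{lem:increment}, its use in a converse with errorless observations, and the randomized policy in Lemma~\ref{lem:reverse} are due to Li, Khisti and Mahajan~\cite{LKM}, who studied the privacy of a smart meter with a battery. We turn that policy into strategies with the strong functional representation lemma, as Li and El Gamal~\cite{SFRL} do for the Gelfand--Pinsker channel. Lemma~\ref{lem:smooth} is an instance of the Wasserstein continuity of entropy of Polyanskiy and Wu~\cite{PW}. The principal new steps are a converse for noisy observations that is uniform in $K$, and a causal implementation that obtains a long look-ahead from a small part of the buffer.

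\section{System Model}

\subsection{Communication Scenario}

There are $K\ge2$ primary users. In each slot $t=1,2,\ldots$ one packet arrives at the BS. Its address is $A_t\in\{1,\ldots,K\}$, and the $A_t$ are i.i.d.\ with distribution $P$, where all $p_k>0$. The BS holds $B$ other packets. After the arrival it transmits one of the $B+1$ packets, whose address is denoted by $X_t$. The state $\bZ_t$ lists the number of waiting packets of each user:
\begin{equation}\label{eq:state}
\bZ_t=\bZ_{t-1}+\be_{A_t}-\be_{X_t},\qquad
\bZ_t\in\cZ_B=\Big\{\mathbf z\in\mathbb Z_{\ge0}^K:\sum_k z_k=B\Big\}.
\end{equation}
Here $\be_k$ is the $k$th unit vector and $\bZ_0$ is fixed.

The waiting time accumulated in $n$ slots is $nB$, so $B$ is also the mean delay in slots. The packets of each user can leave in their order of arrival. Reordering within frames of $F$ packets is one particular scheduler with $B=F$: it transmits one frame while collecting the next.

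The BS chooses $X_t$ as a function of the secondary message and of $A^t=(A_1,\ldots,A_t)$. The secondary receiver does not know the arrivals. The capacity $C$ is the supremum of the rates, per slot, that are achievable with vanishing average error probability. The capacity when the BS also sees the past channel outputs is $C_{\rm fb}\ge C$. The \emph{minimal address overhead} is
\begin{equation}
R=\liminf_{n\to\infty}\frac1n\min H(X^n),
\end{equation}
where the minimum is over all rules $X_t=f_t(A^t)$ that satisfy \eqref{eq:state}.

\subsection{Error Models for the Addresses}

The receiver observes the output $Y_t$ of a memoryless channel $W(y|k)$ with input $X_t$ and a finite output alphabet. Let
\begin{equation}
\beta(k,l)=\sum_y\sqrt{W(y|k)W(y|l)},\qquad d=\min_{k\ne l}\,\log\frac1{\beta(k,l)} .
\end{equation}
We assume $d>0$, which means that the rows of $W$ are distinct.

Errorless headers have $d=\infty$. If a header is erased with probability $\varepsilon$, then $d=\log(1/\varepsilon)$. If the addresses are the words of a binary code of minimum distance $d_H$, sent over a binary symmetric channel with crossover probability $\varepsilon<1/2$, then $d=-\frac12d_H\log(4\varepsilon(1-\varepsilon))$. In this example $d\to\infty$ as soon as $d_H\to\infty$. This can hold even when the rate of the header code exceeds the capacity of the binary channel, so that individual headers cannot be decoded.

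All logarithms are natural, and $h_2$ is the binary entropy function. We write $\pmax=\max_kp_k$. The mutual information across $W$ with input distribution $P$ is $I(P,W)$, and the \emph{loss} is
\begin{equation}
\Delta=I(P,W)-C .
\end{equation}

\section{Framework for Analyzing the Loss}

\subsection{Strategies and the Cascade of Channels}

As in~\cite{PartI}, we use the strategies of Shannon~\cite{Shannon}. A \emph{scheduler} of length $n$ consists of a finite-valued random variable $T$, independent of the arrivals, and rules $X_t=f_t(T,A^t)$ that satisfy \eqref{eq:state}. The buffer has memory, but it can be reset, which gives the following lemma (proof in Appendix~\ref{app:coding}).

\begin{lemma}\label{lem:coding}
$C=\lim_{n\to\infty}\frac1n\sup I(T;Y^n)$, where the supremum is over the schedulers of length $n$.
\end{lemma}

Put $\cF_t=(T,Y^t)$ and
\begin{equation}\label{eq:It}
I_t=I(X_t;Y_t|\cF_{t-1}).
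\end{equation}
Without feedback, $\sum_tI_t=I(X^n;Y^n|T)$, the second term in the cascade decomposition of~\cite{PartI}. With or without feedback,
\[
I(T;Y_t|Y^{t-1})=I(T,X_t;Y_t|Y^{t-1})-I_t\le I(X_t;Y_t)-I_t .
\]
By \eqref{eq:state}, the average of $\Pr(X_t=k)$ over $t\le n$ is within $B/n$ of $p_k$. Concavity and continuity of $I(\cdot,W)$ then give, uniformly over the schedulers,
\begin{equation}\label{eq:cascade}
I(T;Y^n)\le nI(P,W)-\sum_{t=1}^nI_t+o(n).
\end{equation}

\subsection{The Entropy Brought by an Arrival}

Let $V$ be an integer random variable with distribution $\theta$, and let $\theta^+$ be the distribution of $V+1$. For $0\le p<1$ define
\begin{equation}
\Phi_p(V)=D\big(\theta^+\,\|\,(1-p)\theta+p\theta^+\big),\qquad \Phi=\Phi_0 .
\end{equation}
The objective in \eqref{eq:j} is $\Phi$. The variational formula for the divergence gives
\begin{equation}\label{eq:var}
\Phi_p(V)=\sup_{g\ \rm bounded}\E[\mathcal L_pg(V)],\qquad
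\mathcal L_pg(z)=g(z+1)+1-(1-p)e^{g(z)}-pe^{g(z+1)} .
\end{equation}
Hence $\Phi_p$ is convex in $\theta$, and it is lower semicontinuous in $(p,\theta)$ under weak convergence.

\begin{lemma}\label{lem:increment}
Let $\bV\in\mathbb Z^K$ have finite entropy and be independent of $A\sim P$. Then
\begin{equation}
J(\bV):=H(\bV+\be_A)-H(\bV)=I(A;\bV+\be_A)\ \ge\ \sum_kp_k\Phi_{p_k}(V_k).
\end{equation}
If the coordinates of $\bV$ are independent, then also $J(\bV)\le\sum_kp_k\Phi(V_k)$.
\end{lemma}
\begin{IEEEproof}
The equality follows from $H(\bV+\be_A|A)=H(\bV)$. Identifying variables with their distributions, we have $J(\bV)=\sum_kp_kD(\bV+\be_k\|\bV+\be_A)$. Keeping only the $k$th coordinate in the $k$th term gives the lower bound. Replacing the second argument by $\bV$ in every term cannot decrease the sum, which gives the upper bound.
\end{IEEEproof}

Let $-\zeta=-2.3381\ldots$ be the largest zero of the Airy function $\Ai$, and put
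\begin{equation}
\kappa=\frac{8\zeta^3}{27}=3.787\ldots
\end{equation}
For $s>0$, let $\nu_s$ be the distribution on $\mathbb Z$ with $\nu_s(z)$ proportional to $e^{-s|z|}$. The next two lemmas are proved in Appendix~\ref{app:j}. The second says that the minimum in \eqref{eq:j} is stable when the backlog is blurred on a scale much smaller than $b$.

\begin{lemma}\label{lem:j}
(a) The minimum in \eqref{eq:j} is attained. The function $j$ is positive, convex, nonincreasing and continuous, and
\begin{equation}\label{eq:jbounds}
\log\frac1b\le j(b)\le\log\Big(1+\frac3b\Big)-\frac3{b+3}\le\frac9{2b^2}.
\end{equation}
(b) $b^2j(b)\to\kappa$ as $b\to\infty$.

\noindent(c) For any $\eta,b_*>0$ there are nonnegative integer variables $Z_{(b)}$, $b\ge b_*$, such that $\E Z_{(b)}\le b$, $\Phi(Z_{(b)})\le(1+\eta)j(b)$, and the family $\{Z_{(b)}/b\}$ is uniformly integrable.
\end{lemma}

\begin{lemma}\label{lem:robust}
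Let $Z$ be a nonnegative integer variable with $\E Z\le b$, and let $N\sim\nu_s$ be independent of $Z$. Consider any sequence of $(Z,b,s,p)$ with $sb\to\infty$.

\noindent(a) If $b\to\infty$, then $b^2\Phi_p(Z+N)\ge(1-p)^2\kappa-o(1)$.

\noindent(b) If $b$ stays away from zero and $p\to0$, then $\Phi_p(Z+N)\ge(1-o(1))j(b)$.
\end{lemma}

\section{Minimization of $I(X^n;Y^n|T)$}

Consider an observer who knows $T$ and sees the channel outputs. Each arrival increases its uncertainty about the buffer. This uncertainty is bounded, so it has to be removed at the same rate. With errorless headers, only the observations can remove it. With noise, the BS can also remove it by actions that the observer does not see. We bound this second effect in two steps. First, an unseen action is rare unless $I_t$ is large. Second, a single action has little effect on the entropy of a blurred copy of the state.

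The first step is an inequality of a kind familiar from the expurgated exponent~\cite{CK}. Its constant does not depend on the alphabets.

\begin{lemma}\label{lem:bhatt}
Let $X$ have any distribution and let $Y$ be the output of $W$ with input $X$. The maximum a posteriori (MAP) estimate $\hat X(Y)$ satisfies $\Pr(\hat X\ne X)\le I(X;Y)/d$.
\end{lemma}
\begin{IEEEproof}
Let $\mu$ and $q$ be the distributions of $X$ and $Y$. Draw $X'$ from the posterior given $Y$, conditionally independently of $X$. The triple $(X,X',Y)$ has the distribution $\mu(x)\mu(x')W(y|x)W(y|x')/q(y)$. Therefore
\[
\E\,\frac{q(Y)}{\beta(X,X')\sqrt{W(Y|X)W(Y|X')}}=\sum_{x,x':\,\beta(x,x')>0}\mu(x)\mu(x')\le1 .
\]
The pairs $(X,Y)$ and $(X',Y)$ have the same distribution, so Jensen's inequality gives
\[
I(X;Y)\ge\E\log\frac1{\beta(X,X')}\ge d\Pr(X\ne X').
\]
For $d=\infty$ this means that $X=X'$ almost surely. The MAP estimate errs no more often than $X'$.
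\end{IEEEproof}

From now on $\bN\in\mathbb Z^K$ has i.i.d.\ coordinates with distribution $\nu_s$ and is independent of all other variables.

\begin{lemma}\label{lem:smooth}
If $\bV,\bV'\in\mathbb Z^K$ take finitely many values, then
\[
H(\bV'+\bN)\le H(\bV+\bN)+s\,\E\|\bV-\bV'\|_1 .
\]
\end{lemma}
\begin{IEEEproof}
The distribution $\pi$ of $\bV+\bN$ is a mixture of translates of the distribution of $\bN$. Hence $\log\pi$ is $s$-Lipschitz for the $\ell_1$ norm, and
\[
H(\bV'+\bN)\le-\E\log\pi(\bV'+\bN)\le-\E\log\pi(\bV+\bN)+s\,\E\|\bV-\bV'\|_1 .
\]
\end{IEEEproof}

Define the blurred counterpart of \eqref{eq:Gamma} by
\begin{equation}
\Gamma_s=\inf\Big\{\sum_kp_k\Phi_{p_k}(Z_k+N_k)\;:\;Z_k\in\mathbb Z_{\ge0},\ \sum_k\E Z_k\le B\Big\}.
\end{equation}

\begin{proposition}\label{prop:converse}
For all $K,P,B,W$ and $s>0$,
\begin{equation}
I(P,W)-C_{\rm fb}\ge\frac{\Gamma_s}{1+2s/d}\qquad\text{and}\qquad R\ge\Gamma_s .
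\end{equation}
\end{proposition}
\begin{IEEEproof}
Take a scheduler, and allow $X_t$ to depend also on $Y^{t-1}$. Put $\bG_t=\bZ_{t-1}+\be_{A_t}$ and $H_t=H(\bZ_t+\bN|\cF_t)$. Let $\hat X_t$ be the MAP estimate of $X_t$ from $\cF_t$. Lemma~\ref{lem:bhatt}, applied conditionally on $\cF_{t-1}$, gives $\Pr(\hat X_t\ne X_t)\le I_t/d$.

The vector $\bG_t-\be_{\hat X_t}$ equals $\bZ_t$ if $\hat X_t=X_t$, and is at distance $2$ from it otherwise. Lemma~\ref{lem:smooth}, applied conditionally on $\cF_t$, gives
\[
H(\bG_t+\bN|\cF_t)=H(\bG_t-\be_{\hat X_t}+\bN|\cF_t)\le H_t+\frac{2s}{d}I_t .
\]
Given $\cF_{t-1}$, we have the Markov chain $(\bG_t+\bN)-X_t-Y_t$. Hence
\[
H(\bG_t+\bN|\cF_{t-1})-H(\bG_t+\bN|\cF_t)\le I_t .
\]
Adding these inequalities, we obtain
\begin{equation}\label{eq:balance}
\Big(1+\frac{2s}d\Big)I_t\ge\big[H(\bG_t+\bN|\cF_{t-1})-H_{t-1}\big]-(H_t-H_{t-1}).
\end{equation}
The arrival $A_t$ is independent of $(\bZ_{t-1},\bN,\cF_{t-1})$. We apply Lemma~\ref{lem:increment} conditionally on $\cF_{t-1}$ and then use the convexity of $\Phi_p$. It follows that the bracket in \eqref{eq:balance} is at least $\sum_kp_k\Phi_{p_k}(Z_{t-1,k}+N_k)\ge\Gamma_s$. Since $H_0=H(\bN)$ and $H_n\le H(\bN)+\log|\cZ_B|$, summation gives
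\begin{equation}\label{eq:sumIt}
\Big(1+\frac{2s}d\Big)\sum_{t=1}^nI_t\ge n\Gamma_s-\log|\cZ_B| .
\end{equation}
The first claim follows from \eqref{eq:cascade} and Fano's inequality, with $T$ equal to the message. For the second, apply \eqref{eq:sumIt} to the errorless channel and a constant $T$, where $\sum_tI_t=H(X^n)$.
\end{IEEEproof}

\section{Achieving the Capacity}

\subsection{A Policy with Independent Departures}

We need a scheduler whose output looks i.i.d.\ when $T$ is unknown and has little entropy when $T$ is known. The first property is provided by the policy of~\cite{LKM}. Let $\tilde\bZ$ be a random element of $\cZ_{B'}$, independent of $A\sim P$, and define
\begin{equation}\label{eq:kernel}
Q(x|\mathbf g)=\Pr(A=x\,|\,\tilde\bZ+\be_A=\mathbf g).
\end{equation}
Start a virtual buffer in a state $\tilde\bZ_0$ distributed as $\tilde\bZ$, and feed it with i.i.d.\ arrivals $A'_t\sim P$. In slot $t$, form $\tilde\bG_t=\tilde\bZ_{t-1}+\be_{A'_t}$, draw $\tilde X_t$ from $Q(\cdot|\tilde\bG_t)$, and put $\tilde\bZ_t=\tilde\bG_t-\be_{\tilde X_t}$. The following property is an analogue of Burke's theorem~\cite{Burke}.

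\begin{lemma}\label{lem:reverse}
The $\tilde X_t$ are i.i.d.\ with distribution $P$, each $\tilde\bZ_t$ is distributed as $\tilde\bZ$, and
\[
I(\tilde\bZ_0,A'_1,\ldots,A'_m;\tilde X^m)=mJ(\tilde\bZ).
\]
\end{lemma}
\begin{IEEEproof}
Suppose that $\tilde\bZ_{t-1}$ is distributed as $\tilde\bZ$ and is independent of $\tilde X^{t-1}$. Then $\tilde\bG_t$ is independent of $\tilde X^{t-1}$. By \eqref{eq:kernel}, the pair $(\tilde\bZ_t,\tilde X_t)$ is distributed as $(\tilde\bZ,A)$ and is independent of $\tilde X^{t-1}$. Induction proves the first two claims. The mutual information is $mH(A)-mH(A|\tilde\bZ+\be_A)=mJ(\tilde\bZ)$.
\end{IEEEproof}

To convert small mutual information into small conditional entropy, we use the strong functional representation lemma~\cite[Theorem 1]{SFRL}. It states that a pair $(S,X)$ with $I(S;X)<\infty$ can be represented as $X=f(S,T')$, with $T'$ independent of $S$ and
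\begin{equation}\label{eq:sfrl}
H(X|T')\le I(S;X)+\log(1+I(S;X))+4 .
\end{equation}
If $S$ and $X$ are finite-valued, then $T'$ can be taken finite-valued. The lemma is stated in bits in~\cite{SFRL}, and that version implies \eqref{eq:sfrl} in nats.

\subsection{Causal Implementation}

The last two terms in \eqref{eq:sfrl} have to be spread over a block of $m$ slots, and this requires knowing $m$ arrivals in advance. We therefore feed the virtual buffer with arrivals that are $m$ slots old. A delay line would occupy $m$ places, and $m$ may have to be much larger than $B$. It is enough, however, to provide for the \emph{fluctuation} of the last $m$ arrivals around their mean. The next lemma deals with the rare slots in which this reserve is exceeded.

\begin{lemma}\label{lem:track}
Let $0\le\epsilon\le1/2$. For each $n$, let $T$ be finite-valued and independent of the arrivals, and let $\tilde X_1,\ldots,\tilde X_n$ be i.i.d.\ with distribution $P$, with $\tilde X_t$ a function of $(T,A^t)$. Let $\bV_0\in\mathbb Z^K$ be a function of $T$ with coordinate sum $B$, bounded independently of $n$. Put $\bV_t=\bV_{t-1}+\be_{A_t}-\be_{\tilde X_t}$, and suppose that $\Pr(\bV_t\notin\cZ_B)\le\epsilon/2$ for all $t\ge1$. If $\tilde Y^n$ is the output of $W$ with input $\tilde X^n$, then
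\begin{align*}
\Delta&\le\limsup_n\tfrac1nI(\tilde X^n;\tilde Y^n|T)+h_2(\epsilon)+\epsilon\log K,\\
R&\le\limsup_n\tfrac1nH(\tilde X^n|T)+h_2(\epsilon)+\epsilon\log K .
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let $\bU_t=\bZ_t-\bV_t$. Its coordinates sum to zero, and $\bU_t=\bU_{t-1}+\be_{\tilde X_t}-\be_{X_t}$. After the arrival in slot $t$, the real buffer contains $\bV_t+\bU_{t-1}+\be_{\tilde X_t}$. The BS acts as follows.
\begin{enumerate}
\item If $\bV_t\notin\cZ_B$, it sends $X_t=A_t$. Then $\|\bU\|_1$ increases by at most $2$.
\item If $\bV_t\in\cZ_B$ and $U_{t-1,\tilde X_t}\ge0$, it sends $X_t=\tilde X_t$. Then $\bU$ does not change.
\item If $\bV_t\in\cZ_B$ and $U_{t-1,\tilde X_t}<0$, it sends an address $l$ with $U_{t-1,l}>0$. Then $\|\bU\|_1$ decreases by $2$.
\end{enumerate}
In each case the required packet is present. The number of slots of the third kind exceeds that of the first kind by at most $\|\bU_0\|_1/2$. Thus the expected number of slots with $X_t\ne\tilde X_t$ is at most $n\epsilon+O(1)$.

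Let $\Xi_t=\tilde X_t$ in those slots and $\Xi_t=0$ in the others. Both $H(\Xi^n)$ and $H(X^n|\tilde X^n)$ are at most $n(h_2(\epsilon)+\epsilon\log K)+o(n)$. From $(Y^n,\Xi^n)$ we can produce $\tilde Y^n$, with its correct joint distribution with $T$, by redrawing the outputs in the marked slots. Hence
\[
I(T;Y^n)\ge I(T;\tilde Y^n)-H(\Xi^n)=nI(P,W)-I(\tilde X^n;\tilde Y^n|T)-H(\Xi^n),
\]
and Lemma~\ref{lem:coding} gives the first bound. The second follows from $H(X^n|T)\le H(\tilde X^n|T)+H(X^n|\tilde X^n)$ by fixing the best value of $T$.
\end{IEEEproof}

\begin{proposition}\label{prop:direct}
Let $B'\ge0$ and $m\ge1$ be integers, let $L\ge\log(4K)$, and suppose that
\begin{equation}\label{eq:reserve}
B'+\sqrt{2Lm}\,\sum_k\sqrt{p_k}\le B .
\end{equation}
Let $\tilde\bZ$ be any random element of $\cZ_{B'}$, and put $J=J(\tilde\bZ)$ and $\epsilon=2Ke^{-L}$. Then, for every channel $W$,
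\begin{equation}\label{eq:direct}
\max\{\Delta,R\}\le J+\frac{\log(1+mJ)+4}{m}+h_2(\epsilon)+\epsilon\log K .
\end{equation}
\end{proposition}
\begin{IEEEproof}
Draw fictitious i.i.d.\ arrivals $A_{1-m},\ldots,A_0$ with distribution $P$, and run the policy of Lemma~\ref{lem:reverse} with $A'_t=A_{t-m}$. Divide time into blocks of $m$ slots. Let $S_i$ consist of the virtual state at the start of block $i$ and the $m$ delayed arrivals of that block. The BS knows $S_i$ when the block starts.

By \eqref{eq:sfrl} and Lemma~\ref{lem:reverse}, the $m$ virtual departures of the block can be generated as $f(S_i,T_i)$ with a fresh variable $T_i$, so that their entropy given $T_i$ is at most $mJ+\log(1+mJ)+4$. This does not change the joint distribution of arrivals, virtual states and virtual departures. Let $T$ collect $\tilde\bZ_0$, the fictitious arrivals and the $T_i$. Then
\begin{equation}\label{eq:blockentropy}
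I(\tilde X^n;\tilde Y^n|T)\le H(\tilde X^n|T)\le\lceil n/m\rceil\big(mJ+\log(1+mJ)+4\big).
\end{equation}
By \eqref{eq:reserve}, there are integers $c_k\le\lceil mp_k-\sqrt{2Lmp_k}\,\rceil$, possibly negative, with $\sum_kc_k=m+B'-B$. Put
\[
\bV_t=\tilde\bZ_t+\sum_{i=t-m+1}^t\be_{A_i}-(c_1,\ldots,c_K).
\]
This vector has coordinate sum $B$, and $\bV_t-\bV_{t-1}=\be_{A_t}-\be_{\tilde X_t}$. Its $k$th coordinate can be negative only if address $k$ occurs fewer than $mp_k-\sqrt{2Lmp_k}$ times among the last $m$ arrivals. By the Chernoff bound this has probability at most $e^{-L}$. Hence $\Pr(\bV_t\notin\cZ_B)\le\epsilon/2$, and Lemma~\ref{lem:track} with \eqref{eq:blockentropy} completes the proof.
\end{IEEEproof}

\subsection{Capacity with Many Users}

Propositions~\ref{prop:converse} and~\ref{prop:direct} hold for every system. With many users they meet, which gives our main result (proofs of the theorem and its corollaries are in Appendix~\ref{app:main}).

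\begin{theorem}\label{th:main}
Consider a sequence of systems $(K,P,B,W)$ with $K\to\infty$ such that, for a constant $b_0>0$,
\begin{equation}\label{eq:conditions}
\frac BK\ge b_0,\qquad \pmax\log B\to0,\qquad \frac{dB}K\to\infty .
\end{equation}
Then
\begin{equation}
C=I(P,W)-(1+o(1))\,\Gamma(P,B),\qquad R=(1+o(1))\,\Gamma(P,B).
\end{equation}
The formula for $C$ also holds for $C_{\rm fb}$.
\end{theorem}

In particular, $C+R=I(P,W)+o(R)$ under \eqref{eq:conditions}. This makes precise the relation between protocol coding and header compression suggested in~\cite{PU10}. The whole overhead is subtracted, even when the channel erases most of the headers.

\begin{corollary}\label{cor:equal}
If $P$ is uniform, $K\to\infty$, $B/K\to b\in(0,\infty)$ and $d\to\infty$, then
\[
C=I(P,W)-j(b)+o(1).
\]
For errorless headers this reads $C=\log K-j(b)+o(1)$.
\end{corollary}

\begin{corollary}\label{cor:airy}
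If $B/K\to\infty$, $\pmax\log B\to0$ and $d$ stays away from zero, then
\[
C=I(P,W)-\frac{\kappa+o(1)}{B^2}\Big(\sum_kp_k^{1/3}\Big)^3 .
\]
\end{corollary}

\section{Relation to Gallager's Protocol Information}

In the model of~\cite{Gallager}, $K$ sources emit messages at the times of independent Poisson processes of rate $\alpha$. Besides the messages and their lengths, the network has to convey to whom and when to deliver. We formalize this part of the protocol information as follows.

The system is empty at time $0$. A \emph{causal protocol} delivers no message before it arrives. Its record $\mathcal D_t$ of the addresses and times of the deliveries up to time $t$ is a function of the arrivals up to time $t$ and of a shared random variable $T$. Here $T$ is independent of the arrivals and need not be finite-valued. Let $Z_k(t)$ be the backlog of source $k$. The mean delay, in the form given by Little's law, and the protocol information per message are respectively
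\[
\limsup_{t\to\infty}\frac1{K\alpha t}\int_0^t\sum_k\E Z_k(u)\,du
\qquad\text{and}\qquad
\limsup_{t\to\infty}\frac{H(\mathcal D_t|T)}{K\alpha t}.
\]
Let $R_K(\alpha,\tau)$ be the infimum of the protocol information over the causal protocols with mean delay at most $\tau$. The following theorem is proved in Appendix~\ref{app:gallager}.

\begin{theorem}\label{th:gallager}
For all $\alpha,\tau>0$ and $K\ge1$ we have $R_K(\alpha,\tau)\ge j(\alpha\tau)$, and
\[
\lim_{K\to\infty}R_K(\alpha,\tau)=j(\alpha\tau).
\]
\end{theorem}

For small $\alpha\tau$ this agrees to first order with Gallager's bound $-\log(1-e^{-\alpha\tau})$. For large $\alpha\tau$ his bound decays exponentially, while the minimum decays as $\kappa/(\alpha\tau)^2$. Gallager derived his bound from a rate-distortion function that does not impose causality. Theorem~\ref{th:gallager} concerns what causal protocols can attain, and it does not evaluate that function.

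\section{Further Considerations and Numerical Illustrations}

We first return to the frame model of~\cite{PartI}, now with $K$ addresses. The state $\bS$ of a frame is the composition of $F$ i.i.d.\ addresses, and the BS chooses their order knowing the present and past states. By~\cite{Shannon}, the capacity per frame is $C_F=\max I(T;Y^F)$, where $T$ is independent of $\bS$ and $X^F$ is a function of $(T,\bS)$ with composition $\bS$.

\begin{theorem}\label{th:frames}
If $P$ is uniform, $K\to\infty$, $F/K\to b\in(0,\infty)$ and $d\to\infty$, then
\[
\frac{C_F}{F}=I(P,W)-\frac{H(\Poi(b))}{b}+o(1),
\]
where $\Poi(b)$ is the Poisson distribution with mean $b$.
\end{theorem}
\begin{IEEEproof}
Let $T$ be a uniformly random permutation, applied to the sorted frame. Then $X^F$ is i.i.d.\ and $H(X^F|T)=H(\bS)$. Hence $C_F\ge FI(P,W)-H(\bS)$.

For any strategy, the average distribution of the $X_t$ is $P$. Therefore $I(T;Y^F)\le FI(P,W)-\Lambda$, where $\Lambda=I(X^F;Y^F|T)=\sum_tI_t$. By Lemma~\ref{lem:bhatt}, the estimate $\hat\bS=\sum_t\be_{\hat X_t}$ satisfies $\E\|\bS-\hat\bS\|_1\le2\Lambda/d$. By Lemma~\ref{lem:smooth}, $H(\bS+\bN|T,Y^F)\le H(\bN)+2s\Lambda/d$. Thus
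\[
\Lambda\ge I(\bS+\bN;Y^F|T)\ge H(\bS)-KH(\nu_s)-2s\Lambda/d .
\]
With $s=\sqrt{\min\{d,K\}}$ we have $H(\nu_s)\to0$ and $s/d\to0$. Finally,
\[
H(\bS)=F\log K-\log F!+K\,\E\log S_1!=KH(\Poi(b))+o(K),
\]
since $S_1$ converges to $\Poi(b)$ with bounded moments of every order.
\end{IEEEproof}

Table~\ref{tab:loss} compares frames with the best scheduler at the same mean delay. At $b=100$, frames lose more than $80$ times as much as is necessary.

\begin{table}[h]
\centering
\caption{Limiting loss in nats per packet, for equal shares and $d\to\infty$}\label{tab:loss}
\begin{tabular}{|l|c|c|c|}
\hline
Packets per user, $b$ & $10$ & $30$ & $100$\\ \hline
Frames, $H(\Poi(b))/b$ & $0.256$ & $0.104$ & $0.0372$\\ \hline
Best scheduler, upper bound \eqref{eq:jbounds} on $j(b)$ & $0.0316$ & $0.00441$ & $0.000433$\\ \hline
\end{tabular}
\end{table}

Next we examine the condition $dB/K\to\infty$. When the noise is strong enough, it pays to let it hide the actions of the BS.

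\begin{proposition}\label{prop:erasure}
Let $P$ be uniform, $B\ge1$ and $b=B/K$, and let $W$ be an erasure channel. Then $\Delta\le d\,(1+\log(1+b))/b$.
\end{proposition}
\begin{IEEEproof}
Take $\tilde\bZ$ uniform on $\cZ_B$ and $A'_t=A_t$. The kernel \eqref{eq:kernel} chooses uniformly among the addresses that are present. It is implemented by drawing a uniformly random list $T_t$ of all addresses and taking the first one that is present. Let $T$ collect $\tilde\bZ_0$ and the lists. Lemma~\ref{lem:track} applies with $\bV_t=\tilde\bZ_t$ and $\epsilon=0$. A header is received with probability $1-e^{-d}\le d$, so
\[
\Delta\le I(\tilde X_1;\tilde Y_1|T_1)\le d\,H(\tilde X_1|T_1).
\]
Represent $\tilde\bZ_0$, in the order of the list, by a random arrangement of $B$ stars and $K-1$ bars. The number of skipped addresses is at most the number of bars before the first star, whose mean is $(K-1)/(B+1)\le1/b$. Comparison with the geometric distribution gives $H(\tilde X_1|T_1)\le(1+\log(1+b))/b$.
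\end{IEEEproof}

By Lemma~\ref{lem:j}, it follows that $\Delta=o(\Gamma)$ for these channels when $b\ge2$ and $db\log b\to0$. The last condition in \eqref{eq:conditions} is therefore necessary for them up to a factor $\log b$.

Finally, let $K$, $P$ and $W$ be fixed and let $B\to\infty$. Proposition~\ref{prop:converse} with $s=B^{-1/2}$ and Lemma~\ref{lem:robust}(a) with $b=B$ give $\Delta=\Omega(B^{-2})$. For an upper bound, take independent minimizers of \eqref{eq:j} at $b=B/(4K)$. Their sum is at most $B/2$ with probability at least $1/2$. By \eqref{eq:condition-on-sum} below, there is a $\tilde\bZ$ with $B'\le B/2$ and $J(\tilde\bZ)=O(B^{-2})$. Proposition~\ref{prop:direct} with $L=4\log B$ and $m=\lfloor B^2/(8LK)\rfloor$ then gives $\Delta=O(B^{-2}\log B)$. For a fixed number of users our bounds thus differ by a logarithmic factor.

\section{Conclusion}

We have determined the asymptotic capacity of protocol coding by reordering for many users with i.i.d.\ arrivals, under the conditions \eqref{eq:conditions}. The loss relative to an unconstrained channel equals, to first order, the address overhead that no scheduler can avoid. It is governed by the function $j$, which also gives the many-source limit of causal protocol information in Gallager's model.

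The exact loss remains open for a fixed number of users, and also when both $d$ and $B/K$ are bounded. Our codes are obtained by random selection, and we have not addressed their complexity.

\appendix

\subsection{Proof of Lemma~\ref{lem:coding}}\label{app:coding}

Fano's inequality gives $C\le\liminf_n\frac1n\sup I(T;Y^n)$. For the other direction, fix a scheduler of length $n$, and precede each use of it by $r$ reset slots. In a reset slot the BS sends an address $k$ whose backlog after the arrival exceeds $Z_{0,k}$. Such an address exists, since $B+1$ packets are present. The deficit $(Z_{0,k}-Z_{t,k})_+$ never increases, and while it is positive it decreases at every arrival of $k$.

Let $\mathcal E$ be the event that every address arrives at least $B$ times during the reset. On $\mathcal E$ the state after the reset is $\bZ_0$, whatever the past, and the BS runs the scheduler. Otherwise it forwards the arrivals for $n$ slots.

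Draw $M$ codewords, each consisting of $\ell$ independent copies of $T$. Use the metric
\[
\rho(t,y^n)=\frac12+\frac12\,\frac{P_{Y^n|T}(y^n|t)}{P_{Y^n}(y^n)},
\]
where the ratio is set to $1$ if its denominator vanishes. For every $y^n$ we have $\E\rho(T,y^n)=1$. By Markov's inequality, the probability that some wrong codeword has $\sum_{i\le\ell}\log\rho\ge\log M+\sqrt\ell$ is at most $e^{-\sqrt\ell}$.

For the correct codeword, the $i$th term is at least $-\log2+\mathbf 1_{\mathcal E_i}\,\imath_i$, where $\imath_i$ is the information density of the $i$th run of the scheduler. These lower bounds are i.i.d.\ with mean $\Pr(\mathcal E)I(T;Y^n)-\log2$. The law of large numbers gives
\[
C\ge\frac{\Pr(\mathcal E)I(T;Y^n)-\log2}{n+r}.
\]
Take the supremum over schedulers and the upper limit in $n$. Then let $r\to\infty$, so that $\Pr(\mathcal E)\to1$.\hfill$\blacksquare$

\subsection{Proofs of Lemmas~\ref{lem:j} and~\ref{lem:robust}}\label{app:j}

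\emph{Lemma~\ref{lem:j}(a).} The distributions admitted in \eqref{eq:j} form a weakly compact set, and $\Phi$ is lower semicontinuous. Hence the minimum is attained. It is positive because $\theta^+\ne\theta$. Monotonicity is clear, and convexity follows from that of $\Phi$. The event $\{z\ge1\}$ has probability $1$ under $\theta^+$ and at most $b$ under $\theta$, which gives the first inequality in \eqref{eq:jbounds}.

For the second, take $\theta(z)=\binom{z+2}2(1-r)^3r^z$ with $r=b/(b+3)$. Its mean is $b$, and
\[
\Phi(Z)=\log\frac1r-\E\log\frac{Z+3}{Z+1}\le\log\frac1r-\E\frac2{Z+2}=\log\frac1r-(1-r).
\]
The third inequality is $\log(1+x)-x/(1+x)\le x^2/2$. A finite convex function on $(0,\infty)$ is continuous.

\emph{The Airy profile.} Let $\psi(x)=\Ai(2\zeta x/3-\zeta)$ for $x\ge0$. This is the classical ground state of a linear potential with a hard wall. We have $\psi(0)=0$ and $\psi>0$ on $(0,\infty)$, and $\psi$ and $\psi'$ decay faster than exponentially. With $u=-2\psi'/\psi$, Airy's equation gives
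\begin{equation}\label{eq:riccati}
\psi''=\frac\kappa2(2x-3)\psi,\qquad u'-\frac{u^2}2=\kappa(3-2x).
\end{equation}
As $x\downarrow0$ we have $u(x)\to-\infty$. The expansion $\Ai'(y)/\Ai(y)=-\sqrt y+O(1/y)$, see~\cite[Section 9.7]{DLMF}, shows that $u'(x)\to0$ as $x\to\infty$ and that $u(x)\le c(1+x)$ for a constant $c$.

Two integrations by parts over $(0,\infty)$ give
\[
\int\psi'^2=-\int\psi\psi''=\frac\kappa2\int(3-2x)\psi^2,\qquad
\int\psi'^2=-2\int x\psi'\psi''=\frac\kappa2\int(4x-3)\psi^2 .
\]
Consequently,
\begin{equation}\label{eq:virial}
\int x\psi^2=\int\psi^2,\qquad 2\int\psi'^2=\kappa\int\psi^2 .
\end{equation}

\emph{Upper bound in Lemma~\ref{lem:j}(b).} For $0<h\le1$ put $\psi_i=\psi(ih)$ and $\Sigma=\sum_i\psi_i^2$. Let $\Pr(Z=z)=\psi_{z+1}^2/\Sigma$ for $z\ge0$. As $h\to0$, Riemann sums and \eqref{eq:virial} give $h\Sigma\to\int\psi^2$, $h\E Z\to1$ and $h^2\E Z^2=O(1)$.

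Let $f(y)=2y^2\log y-y^2+1$. Since $\psi_0=0$, we have $\Sigma\,\Phi(Z)=\sum_{i\ge0}\psi_{i+1}^2f(\psi_i/\psi_{i+1})$. From $f(1)=f'(1)=0$ and $f''(y)=4+4\log y$ we get $f(y)\le2(y-1)^2(1+\log_+y)$. Moreover,
\[
\log_+\frac{\psi_i}{\psi_{i+1}}\le ch(1+ih),\qquad(\psi_{i+1}-\psi_i)^2\le h\int_{ih}^{(i+1)h}\psi'^2 .
\]
Hence $\Sigma\,\Phi(Z)\le2h\int(1+ch(1+x))\psi'^2$, and \eqref{eq:virial} gives $\Phi(Z)\le(\kappa+o(1))h^2$. For fixed $\eta>0$ and $h=(1+\eta/4)/b$, this $Z$ is admissible in \eqref{eq:j} when $b$ is large. Letting $\eta\to0$ gives $\limsup b^2j(b)\le\kappa$.

\emph{Lemma~\ref{lem:robust}(a) and the lower bound in Lemma~\ref{lem:j}(b).} Fix $\eta>0$ and $M>\eta$ with $|u'(M)|\le\eta$. The function
\[
v(x)=u\big(\min\{\max\{x+2\eta,\eta\},M\}\big),\qquad x\in\mathbb R,
\]
is bounded and Lipschitz. For almost every $x\ge-\eta$,
\begin{equation}\label{eq:subsol}
v'(x)-\frac{v(x)^2}2\ge\kappa(3-2x-4\eta)-\eta .
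\end{equation}
For $x+2\eta<M$ this follows from \eqref{eq:riccati}. For larger $x$ the left side equals $\kappa(3-2M)-u'(M)$, so it holds there too.

Take $g(z)=(1-p)v(z/b)/b$ in \eqref{eq:var}. Expanding the exponentials, we get, uniformly in $z$ and $p$,
\begin{align*}
\mathcal L_pg(z)&=(1-p)\big(g(z+1)-g(z)\big)-\frac{g(z)^2}2+O(b^{-3})\\
&=\frac{(1-p)^2}{b^2}\int_0^1\Big(v'-\frac{v^2}2\Big)\Big(\frac{z+y}b\Big)dy+O(b^{-3}).
\end{align*}
In particular, $b^2\mathcal L_pg$ is bounded. We have $\E|N|=1/\sinh s\le1/s=o(b)$. Thus $\Pr(Z+N<-\eta b)\to0$ and $\E(Z+N)_+\le(1+o(1))b$. By \eqref{eq:subsol},
\[
b^2\Phi_p(Z+N)\ge(1-p)^2\big(\kappa(1-4\eta)-\eta\big)-o(1).
\]
Letting $\eta\to0$ proves Lemma~\ref{lem:robust}(a). The same calculation with $N=0$ and $p=0$ gives $\liminf b^2j(b)\ge\kappa$.

\emph{Lemma~\ref{lem:j}(c).} We may assume $\eta\le1$. For large $b$, use the Airy distributions above with $h=(1+\eta/4)/b$. By part (b) they satisfy the bound on $\Phi$, and their second moments are $O(b^2)$. The remaining values of $b$ lie in a compact interval. Round them down to a sufficiently fine finite grid, and use the minimizers at the grid points. Finitely many integrable variables are uniformly integrable.

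\emph{Lemma~\ref{lem:robust}(b).} It suffices to treat subsequences on which $b$ has a limit. If $b\to\infty$, use Lemma~\ref{lem:robust}(a) and Lemma~\ref{lem:j}(b). If $b\to b_\infty\in(0,\infty)$, then $s\to\infty$. Along a further subsequence, $Z$ and $Z+N$ converge weakly to the same nonnegative variable, whose mean is at most $b_\infty$. Lower semicontinuity gives $\liminf\Phi_p(Z+N)\ge j(b_\infty)=\lim j(b)$.\hfill$\blacksquare$

\subsection{Proofs of Theorem~\ref{th:main} and its Corollaries}\label{app:main}

The hypotheses imply $B\to\infty$ and $\pmax\to0$. Write $\Gamma=\Gamma(P,B)$, $\bar b=B/K$ and $\sigma=\sum_kp_k^{1/3}$.

\emph{Preliminaries.} By Lemma~\ref{lem:j}, the function $x\mapsto\log j(e^x)$ is continuous. It differs by $o(1)$ from $\log\kappa-2x$ at $+\infty$ and from $\log|x|$ at $-\infty$, so it is uniformly continuous. Hence
\begin{equation}\label{eq:omega}
\omega(\lambda):=\sup_{b>0}\frac{j(\lambda b)}{j(b)}\to1\qquad\text{as }\lambda\uparrow1 .
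\end{equation}
H\"older's inequality gives, for positive $x_k$,
\begin{equation}\label{eq:holder}
\sum_k\frac{p_k}{x_k^2}\ge\frac{\sigma^3}{(\sum_kx_k)^2}.
\end{equation}
By Lemma~\ref{lem:j}, $(1+b)^2j(b)$ is bounded below by a positive constant. We also have $1\le\pmax^{2/3}\sigma$. Using \eqref{eq:holder} with $x_k=1+b_k$, we find a constant $c_0>0$, depending only on $b_0$, such that
\begin{equation}\label{eq:size}
j(b_0)\ge\Gamma\ge\frac{c_0\sigma^3}{B^2}\ge\frac{c_0}{B^2\pmax^2}.
\end{equation}

\emph{Converse.} Let $s=\sqrt{\min\{d,K\}/\bar b}$. Then $s\bar b\to\infty$ and $s/d\to0$. Fix $\eta>0$, and take any variables $Z_k$ admitted in the definition of $\Gamma_s$. Put $b_k=\E Z_k+\eta\bar b$. Then $b_k\ge\eta b_0$, $sb_k\ge\eta s\bar b$ and $\sum_kb_k\le(1+\eta)B$.

Lemma~\ref{lem:robust}(b) holds along arbitrary sequences. Therefore $\Phi_{p_k}(Z_k+N_k)\ge(1-o(1))j(b_k)$ uniformly in $k$ and in the choice of $Z_k$. It follows that
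\[
\Gamma_s\ge(1-o(1))\,\Gamma(P,(1+\eta)B)\ge\frac{(1-o(1))\,\Gamma}{\omega(1/(1+\eta))}.
\]
Let $\eta\to0$. By Proposition~\ref{prop:converse}, both $I(P,W)-C_{\rm fb}$ and $R$ are at least $(1-o(1))\Gamma$.

\emph{Choice of the virtual state.} Fix $0<\eta<1/3$, let $(b_k)$ attain the minimum in \eqref{eq:Gamma}, and put
\[
b'_k=\min\{(1-3\eta)b_k,\ B\sqrt{\pmax}\}+\eta b_0 .
\]
Then $\sum_kb'_k\le(1-2\eta)B$ and $\max_kb'_k=o(B)$. By \eqref{eq:jbounds} and \eqref{eq:size},
\[
\sum_kp_kj(b'_k)\le\omega(1-3\eta)\Gamma+\frac9{2B^2\pmax}=(\omega(1-3\eta)+o(1))\,\Gamma .
\]
Let $\bZ$ have independent coordinates, with $Z_k$ distributed as the variable $Z_{(b'_k)}$ of Lemma~\ref{lem:j}(c) for $b_*=\eta b_0$. Write $|\bZ|=\sum_kZ_k$.

Truncate $Z_k$ at $Mb'_k$, where $M$ is a constant. The truncated sum has mean at most $(1-2\eta)B$ and variance at most $M^2B\max_kb'_k=o(B^2)$. By uniform integrability, the remainder has mean at most $\varepsilon_MB$, where $\varepsilon_M\to0$ as $M\to\infty$. The inequalities of Chebyshev and Markov give $\Pr(|\bZ|\le(1-\eta)B)\to1$.

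The total $|\bZ|$ is independent of $A$ and is determined by $\bZ+\be_A$. Together with Lemma~\ref{lem:increment}, this gives
\begin{equation}\label{eq:condition-on-sum}
\sum_{B'}\Pr(|\bZ|=B')\,I\big(A;\bZ+\be_A\,\big|\,|\bZ|=B'\big)=J(\bZ)\le\sum_kp_k\Phi(Z_k).
\end{equation}
All terms on the left are nonnegative. Hence there is a $B'\le(1-\eta)B$ such that $\bZ$ conditioned on $|\bZ|=B'$, which we take as $\tilde\bZ$, satisfies
\begin{equation}\label{eq:Jsmall}
J=J(\tilde\bZ)\le\big((1+\eta)\,\omega(1-3\eta)+o(1)\big)\Gamma .
\end{equation}

\emph{Choice of the block length.} Put $\delta=\pmax\log B$, $L=4\log B$ and $m=\lceil\delta^{-1/2}/\Gamma\rceil$. Since $K\le B/b_0$, eventually $L\ge\log(4K)$. Since $\Gamma$ is bounded, $m\Gamma=(1+o(1))\delta^{-1/2}\to\infty$. By \eqref{eq:size},
\[
\Big(\sum_k\sqrt{p_k}\Big)^2\le\pmax^{1/3}\sigma^2\le\pmax\sigma^3=O(\pmax\Gamma B^2).
\]
Thus $2Lm(\sum_k\sqrt{p_k})^2=O(\delta^{1/2}B^2)$, and \eqref{eq:reserve} eventually holds.

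In \eqref{eq:direct}, the second term is $o(\Gamma)$, because $J=O(\Gamma)$ and $m\Gamma\to\infty$. Since $\epsilon=O(B^{-3})$, the last two terms are $O(B^{-3}\log B)$, which is $o(\Gamma)$ by \eqref{eq:size}. Using \eqref{eq:Jsmall} and letting $\eta\to0$, we obtain $\max\{\Delta,R\}\le(1+o(1))\Gamma$. Since $C\le C_{\rm fb}$, the theorem is proved.

\emph{Corollaries.} For uniform $P$, convexity and monotonicity of $j$ give $\Gamma=j(B/K)$. If $B/K\to b$, then $\pmax\log B\to0$, and Corollary~\ref{cor:equal} follows.

The hypotheses of Corollary~\ref{cor:airy} imply those of the theorem, since $\pmax\ge1/K$. For any allocation $(b_k)$, Lemma~\ref{lem:j} and \eqref{eq:holder} give
\[
\sum_kp_kj(b_k)\ge\sum_kp_k\,j\big(b_k+\bar b^{1/2}\big)\ge\frac{(\kappa-o(1))\,\sigma^3}{(B+\sqrt{BK})^2}.
\]
The allocation $b_k=(B-\sqrt{BK})\,p_k^{1/3}/\sigma+\bar b^{1/2}$ gives $\Gamma\le(\kappa+o(1))\sigma^3/(B-\sqrt{BK})^2$. As $\sqrt{BK}=o(B)$, the two bounds match.\hfill$\blacksquare$

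\subsection{Proof of Theorem~\ref{th:gallager}}\label{app:gallager}

Rescale time so that $\alpha=1$, and let $b$ denote the rescaled delay bound $\alpha\tau$. Let $Z$ be a nonnegative integer variable with finite mean, let $A\sim\Poi(h)$ be independent of it, and put $G=Z+A$. We first show that
\begin{equation}\label{eq:poisson}
h\,\Phi(G)\le I(A;G)\le h\,\Phi(Z).
\end{equation}
For bounded $g$, the Donsker--Varadhan inequality, applied conditionally on $G$, gives
\[
I(A;G)\ge\E[Ag(G)]-h\,\E[e^{g(G)}-1].
\]
For a Poisson variable, $\E[Ag(G)]=h\,\E g(G+1)$. The left inequality in \eqref{eq:poisson} now follows from \eqref{eq:var}.

For the right inequality, add to $Z$, one at a time, $r$ independent Bernoulli variables with mean $h/r$. As in Lemma~\ref{lem:increment}, each addition increases the entropy by at most $h/r$ times the current value of $\Phi$. By data processing, that value is at most $\Phi(Z)$. This proves the inequality with a binomial variable in place of $A$. Let $r\to\infty$ and use the lower semicontinuity of mutual information.

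\emph{Converse.} Fix a causal protocol with mean delay at most $b$, and fix $h>0$. Let $\bA_i$ and $\bX_i$ be the vectors of the numbers of arrivals and deliveries in $((i-1)h,ih]$. Put $\bZ_i=\bZ(ih)$, $\bG_i=\bZ_{i-1}+\bA_i$ and $\cF_i=(T,\bX_1,\ldots,\bX_i)$. By causality, $\bA_i$ is independent of $(\bZ_{i-1},\cF_{i-1})$. Therefore
\begin{align*}
H(\bX_i|\cF_{i-1})&\ge I(\bG_i;\bX_i|\cF_{i-1})=H(\bG_i|\cF_{i-1})-H(\bZ_i|\cF_i)\\
&=I(\bA_i;\bG_i|\cF_{i-1})+H(\bZ_{i-1}|\cF_{i-1})-H(\bZ_i|\cF_i).
\end{align*}
The coordinates of $\bA_i$ are independent. Hence $I(\bA_i;\bG_i|\cF_{i-1})\ge\sum_kI(A_{i,k};G_{i,k})$, which is at least $h\sum_kj(\E G_{i,k})$ by \eqref{eq:poisson}. Summation gives
\[
H(\mathcal D_{nh}|T)\ge h\sum_{i=1}^n\sum_{k=1}^Kj(\E G_{i,k})-H(\bZ_n).
\]
Since $\E Z_{n,k}\le nh$, we have $H(\bZ_n)=O(\log n)$. Also $\E G_{i,k}=\E Z_{i-1,k}+h$, and $\E Z_{i,k}\le\E Z_k(u)+h$ for every $u\in((i-1)h,ih]$. Thus the average of $\E G_{i,k}$ over $i\le n$ and $k$ is at most $b+2h+o(1)$. By convexity and monotonicity of $j$, the protocol information is at least $j(b+2h)$. Let $h\to0$.

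\emph{Achievability.} Fix $0<h<b$. Let $\bZ$ have $K$ independent coordinates, each attaining $j(b-h)$, and let $\bA$ be an independent vector of i.i.d.\ $\Poi(h)$ variables. Start with a vector of fictitious messages that is distributed as $\bZ$ and included in $T$. Deliver only at the times $ih$. If the backlog at that time is $\bG_i=\mathbf g$, draw the vector $\bX_i$ of deliveries from the conditional distribution of $\bA$ given $\bZ+\bA=\mathbf g$.

As in Lemma~\ref{lem:reverse}, the backlog after every delivery is distributed as $\bZ$. The mean backlog per source is therefore at most $b$ at all times. The fictitious messages are served first and discarded, so the real backlog is no larger, and $\mathcal D_t$ is determined by $T$ and the $\bX_i$.

By \eqref{eq:poisson}, $I(\bG_i;\bX_i)=I(\bZ+\bA;\bA)\le Khj(b-h)$. Generate each $\bX_i$ through \eqref{eq:sfrl} with a fresh component of $T$. The protocol information is then at most
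\[
j(b-h)+\frac{\log(1+Khj(b-h))+4}{Kh}.
\]
Let $K\to\infty$ and then $h\to0$. Sending each $\bX_i$ with a prefix code adds at most one bit per $Kh$ messages on average, so the same limit is attained by codewords that are decoded immediately.\hfill$\blacksquare$

\end{document}
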